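# Optimal Change of Measure Inequalities from Finitely Many Moments, with Applications to PAC-Bayesian Bounds and Monte Carlo Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change of measure inequality bounds $\mathbb E_Q[\phi]$ using a divergence between $Q$ and $P$ and a few moments of $\phi$ under $P$. The exact bound depends on the whole law of $\phi$. We determine how closely $k$ freely chosen moments can approach it when $\phi$ is bounded. For the KL-divergence the optimal slack has order $k^{-4}$, while any $k$ exponential moments leave a slack of order at least $k^{-2}/\log^4k$. For every $f$-divergence whose generator grows like $t^\alpha$, $\alpha>1$, the optimal order is $k^{-3/2+1/(2\alpha)}/\log k$. This covers the $\chi^2$, $\alpha$ and pseudo $\alpha$-divergences. The optimal moments are explicit and do not depend on the value of the divergence.

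## 1 Introduction

PAC-Bayesian analysis [1] transfers estimates from a prior $P$ to a posterior $Q$. The usual tool is the Donsker–Varadhan inequality, which uses the KL-divergence and one exponential moment. Alquier and Guedj [2] used the $\alpha$-divergence and one power moment instead. Ohnishi and Honorio [3] developed a catalogue of such inequalities for $f$-divergences, almost all involving one or two moments. They also observed that the tighter, constrained representation need not have a closed form.

The exact bound is now well understood [4, 5, 6], but it involves a continuum of moments. When $\phi$ is an indicator, one moment determines its law, and Liu, Fan and Gündüz [7] obtain the optimal inequalities. We ask about the range between these results: *how tight can a change of measure inequality be if it may use only $k$ moments?*

The closest work we know is that of Honda and Takemura [8]. They bound a reverse-KL index optimally from the first $k$ power moments and prove convergence as $k\to\infty$. For a different problem, distributionally robust search, Megow, Stein and Verschae [9] show that general linear statistics can be far more informative than power moments. To our knowledge, the best choice of moments for a change of measure inequality has not been studied.

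We prove the following.

- For the KL-divergence, the optimal slack is $\Theta(k^{-4})$. It is attained by exponentials multiplied by periodic functions, together with a few polynomials.
- Exponential moments and power moments are far from optimal for the KL-divergence, however they are combined.
- For generators of growth $t^\alpha$, we find the optimal slack up to constants, including a logarithmic factor. For $\chi^2$ it is $\Theta(k^{-5/4}/\log k)$.
- We transfer the inequalities to PAC-Bayesian bounds and to Monte Carlo intervals computed from running averages.

## 2 Change of Measure Inequalities with $k$ Moments

**Table 1.** Optimal slack for $\phi\in[0,1]$ at a fixed divergence level. A histogram with $k$ equal bins gives slack at most $1/k$ in every row.

| Divergence | Order of the optimal slack | Reference |
|---|---|---|
| KL | $k^{-4}$ | Theorem 1 |
| Pearson $\chi^2$ | $k^{-5/4}/\log k$ | Theorem 2 |
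| $\alpha$ and pseudo $\alpha$, for $\alpha>1$ | $k^{-3/2+1/(2\alpha)}/\log k$ | Theorem 2 |
| Total variation | $k^{-3/2}$ | Proposition 2 |

Let $f:[0,\infty)\to\mathbb R$ be continuous and convex, with $f(1)=0$ and $f(t)/t\to\infty$. Set $D_f(Q\|P)=\mathbb E_P[f(dQ/dP)]$ if $Q\ll P$, and $D_f(Q\|P)=\infty$ otherwise. Write $\mu[g]=\int g\,d\mu$.

For a probability measure $\mu$ on $[0,1]$ and $r>0$, define
$$U_r(\mu)=\sup\{\nu[x]:\ \nu\text{ a probability measure on }[0,1],\ D_f(\nu\|\mu)\le r\}.$$
Suppose $\phi:\mathcal H\to[0,1]$ has law $\mu$ under $P$. By data processing, $\mathbb E_Q[\phi]\le U_r(\mu)$ whenever $D_f(Q\|P)\le r$. No smaller function of $(r,\mu)$ has this property.

**Definition 1 ($k$-moment inequality and its slack).** A $k$-moment change of measure inequality consists of a bounded Borel map $g:[0,1]\to\mathbb R^k$ and a function $B$ such that, for all $\mathcal H,P,Q$ and $\phi:\mathcal H\to[0,1]$,
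$$D_f(Q\|P)\le r\quad\Longrightarrow\quad \mathbb E_Q[\phi]\le B\big(r,\mathbb E_P[g(\phi)]\big).$$
Its slack at level $r$ is $\sup_\mu\{B(r,\mu[g])-U_r(\mu)\}$.

For a given $g$, the best choice of $B$ is $B_g(r,v)=\sup\{U_r(\mu):\mu[g]=v\}$. Its slack is
$$\operatorname{slack}_r(g)=\sup\{U_r(\mu')-U_r(\mu):\ \mu'[g]=\mu[g]\}.\tag{1}$$
Let $\varepsilon_k(r)$ be the infimum of (1) over all $g$ with $k$ components. All proofs are in Appendix A.

### 2.1 Optimal Inequality for the KL-divergence

**Theorem 1 (Optimal slack for the KL-divergence).** There are absolute constants $c_0,C>0$ with the following properties. For every $k$ there is a continuous $g:[0,1]\to\mathbb R^k$ such that
$$\operatorname{slack}_r(g)\le C(1+r)\,k^{-4}\qquad\text{for all }r>0.$$
Conversely, $\varepsilon_k(r)\ge c_0\,r\,k^{-4}$ for every $r>0$ and all $k\ge k_0(r)$.

The standard approach applies the Donsker–Varadhan inequality at $k$ temperatures and keeps the best bound. The next result shows that no use of those moments comes close to Theorem 1.

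**Proposition 1 (Suboptimality of exponential and power moments).** Let $\theta_0=0$ and $\theta_1,\dots,\theta_k\in\mathbb R$. Suppose that $\prod_{j=0}^k(\frac d{dx}-\theta_j)g=0$, as when $g_j(x)=e^{\theta_jx}$ or $g_j(x)=x^j$. Then, for the KL-divergence and $k\ge k_0(r)$,
$$\operatorname{slack}_r(g)\ge\frac{c_0\,r}{k^2\log^4k}.$$

The upper bound in Theorem 1 comes from a small space that contains a substitute for every exponential.

**Lemma 1 (Substitutes for exponential moments).** There are absolute constants $C,K\ge1$ such that, for all sufficiently small $\epsilon>0$, some space $V\subset C[0,1]$ of dimension at most $C\epsilon^{-1/4}$ has the following property. For every $\theta\in(0,1/\epsilon]$ and $c\in[0,1]$, writing $u=\theta(x-c)$, there is $v\in V$ with
$$e^{u-K\epsilon\theta(1+u_+)}\le v(x)\le e^u+K\epsilon\theta\,(1+e^u+u_+e^u),\qquad x\in[0,1].\tag{2}$$

We use the lattice approximation by Gaussians of Maz'ya and Schmidt [10]. The additional steps are a positive decomposition into Gaussians of growing width, and a weighted periodization that lets all centres $c$ share the same moments.

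### 2.2 Optimal Inequality for $\alpha$ and Pseudo $\alpha$-divergences

We say that $f$ has *growth $\alpha$* if $f(t)/t^\alpha$ lies between two positive constants for large $t$. Examples are the generators $\frac{t^\alpha-1}{\alpha(\alpha-1)}$ and $|t-1|^\alpha$ of the $\alpha$ and pseudo $\alpha$-divergences in [3].

**Theorem 2 (Optimal slack under power growth).** Let $f$ have growth $\alpha>1$ and let $r>0$. For $k\ge2$,
$$\varepsilon_k(r)\asymp\frac{k^{-3/2+1/(2\alpha)}}{\log k},$$
with constants depending on $f$ and $r$. The upper bound is attained by moments depending only on $k$ and $\alpha$.

As $\alpha\downarrow1$, the exponent tends to $-1$. Thus the exponent $-4$ for the KL-divergence is not the limit of the exponents for $\alpha$-divergences.

**Lemma 2 (Approximation of hinges with unequal accuracy on the two sides).** Let $k$ be sufficiently large and $1\le\kappa\le\log k$. There is a space $V\subset C[0,1]$ of dimension $O(k)$ with the following property. For every $n\in\{1,2,4,\dots\}$ and $t\in[0,1]\cap n^{-1}\mathbb Z$, some $v\in V$ satisfies, for every $A\ge1$ and $x\in[0,1]$,
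$$|v(x)-(x-t)_+|\le\frac{C_A}{\kappa k^{3/2}}\min\Big\{1,\frac{n-1}{\kappa k}\Big\}^A\big(1+e^{2\kappa(x-t)}\big).$$

For $\kappa=1$, the rate $k^{-3/2}$ and the dyadic method are classical in the theory of Sobolev widths, due to Gluskin, Kashin and Maiorov (see [11]). Our addition is to gain a factor $\kappa$ to the left of $t$ by accepting a larger error to the right, where the relevant measures have little mass. The matching lower bound in Theorem 2 uses a discounted form of the elliptical potential argument from linear bandits [12].

### 2.3 Optimal Inequality for Total Variation

Here the definitions above are used with $TV(Q\|P)=\sup_E|Q(E)-P(E)|$, without requiring $Q\ll P$. This case is essentially the classical width estimate, and we include it for comparison.

**Proposition 2 (Optimal slack for total variation).** For fixed $r\in(0,1)$, we have $\varepsilon_k(r)\asymp k^{-3/2}$.

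## 3 Application to PAC-Bayesian Theory

Let $R_D(h)$ and $R_S(h)$ be the true and empirical risks of a hypothesis $h$, for a loss in $[0,1]$ and a sample $S\sim D^m$. For a fixed prior $P$, put
$$\phi_S(h)=\tfrac12\big(1+R_D(h)-R_S(h)\big),\qquad \bar g=\mathbb E_S\mathbb E_P[g(\phi_S)].$$

**Proposition 3 (PAC-Bayesian bound from $k$ moments).** Let $S\mapsto Q_S$ be a measurable learning algorithm with $D_f(Q_S\|P)\le r$ for all $S$. Set $r_\delta=r+\log(1/\delta)$ for the KL-divergence, and $r_\delta=(r+1)/\delta-1$ for the $\chi^2$-divergence. With probability at least $1-\delta$,
$$\mathbb E_{Q_S}[R_D]\le\mathbb E_{Q_S}[R_S]+2B_g(r_\delta,\bar g)-1.$$

### 3.1 Discussion

As in [2], the moment term depends on the data distribution and must be known or bounded. Our theorems quantify how much knowledge is needed. To match, within $\epsilon$, the version of this bound that uses the full law of $\phi_S$, it suffices to know $O(\epsilon^{-1/4})$ moments for KL. For $\chi^2$, it suffices to know $O((\epsilon\log\frac1\epsilon)^{-4/5})$ moments.

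The rates are worst-case over bounded $\phi$, and we have not optimized the constants. The Hellinger, reverse KL and Neyman divergences of [3] are not treated here.

## 4 Non-Asymptotic Monte Carlo Intervals from Running Averages

Suppose we sample $X_1,\dots,X_n$ independently from $P$, retain only $\hat g=\frac1n\sum_ig(\phi(X_i))$, and later wish to bound $\mathbb E_Q[\phi]$. Let $\mu$ be the law of $\phi\in[0,1]$ under $P$. Put
$$\omega_r(p)=U_r(\mathrm{Bernoulli}(p)),\qquad \eta_n=\min\Big\{1,\sqrt{\tfrac{\log(2/\delta)}{2n}}\Big\}.$$

**Proposition 4 (Monte Carlo bound from $k$ averages).** Let $f$ be as at the start of Section 2. With probability at least $1-\delta$, for all $r>0$ and all $Q$ with $D_f(Q\|P)\le r$,
$$\mathbb E_Q[\phi]\le B_g(r,\hat g)+\omega_r(\eta_n)\le U_r(\mu)+\operatorname{slack}_r(g)+2\omega_r(\eta_n).$$

Applying the result to $1-\phi$ gives the lower endpoint on the same event. The sampling term vanishes as $n\to\infty$. For instance, $\omega_r(p)\le p+\sqrt{rp}$ for $\chi^2$, by the Hammersley–Chapman–Robbins inequality. The remaining cost of discarding the sample is bounded by the rates in Table 1.

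## A Detailed Proofs

### A.1 Preliminaries

The sequence $\varepsilon_k(r)$ is nonincreasing and at most $1$. It therefore suffices to treat large $k$, and upper bounds may use $O(k)$ moments. For a signed measure $\nu$, we write $\nu_\pm$ for its positive and negative parts and $|\nu|=\nu_++\nu_-$.

Let $x_\mu$ be the nonincreasing function on $(0,1)$ whose law under Lebesgue measure is $\mu$. Let $\mathcal S_r$ be the set of nonincreasing probability densities $\sigma$ on $(0,1)$ with $\int f(\sigma)\le r$. Then
$$U_r(\mu)=\sup_{\sigma\in\mathcal S_r}\int_0^1\sigma(s)x_\mu(s)\,ds.\tag{3}$$
Here "$\ge$" is data processing. For "$\le$", rearrange $(d\nu/d\mu)\circ x_\mu$ in decreasing order and use the Hardy–Littlewood inequality.

We also use the formula [13]
$$G_\mu(s):=\int_0^sx_\mu=\min_{t\in[0,1]}\big\{st+\mu[(x-t)_+]\big\}.\tag{4}$$
The minimum is attained at every $t$ with $\mu(x>t)\le s\le\mu(x\ge t)$.

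### A.2 Proof of Lemma 1

Put $L=\log(1/\epsilon)$, and let $\gamma_s$ be the density of $N(0,s)$.

Include in $V$ the polynomials of degree at most $\lceil L\rceil$. For $\theta\le2$, Taylor's theorem shows that $v=e^{-\theta c}\sum_{j\le\lceil L\rceil}(\theta x)^j/j!$ satisfies $(1-C\epsilon\theta)e^u\le v\le e^u$. This gives (2), so it remains to treat $\theta>2$.

**Step 1: the moments.** Let $\Theta$ and $w$ range over the powers of two with $1\le\Theta\le1/\epsilon$ and $1\le w\le S:=8(\Theta+L)$. For each pair set
$$z=\epsilon\Theta w,\quad \zeta=\max\{z,z^{1/4}\},\quad \Delta=\sqrt{w\zeta},\quad N=\Big\lceil\frac{26w+L}{\Delta}\Big\rceil,\quad p=N\Delta.$$
Include in $V$ the functions
$$g_{\Theta,w,j}(x)=\sum_{l\in\mathbb Z}e^{lp}\,\gamma_{w/2}(\Theta x-j\Delta-lp),\qquad 0\le j<N.\tag{5}$$
Each is $e^{\Theta x}$ times a periodic function. Replacing $j$ by $j+N$ multiplies (5) by $e^{-p}$, so $V$ contains these functions for all $j\in\mathbb Z$.

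There are $O(L^2)$ pairs $(\Theta,w)$. A pair with $w\le16L$ has $N\le CL\epsilon^{-1/8}$. Every other pair has $w\le16\Theta$ and
$$N-1\le27\sqrt{w/\zeta}=27\,\epsilon^{-1/4}(w/\Theta)^{1/4}\min\{z^{-1/4},z^{1/8}\}.$$
The numbers $w/\Theta\le16$ and $z$ determine the pair, and each lies in a geometric progression of ratio two. Summing over both gives $\dim V=O(\epsilon^{-1/4})$.

Now fix $\theta>2$ and $c$. Choose $\Theta$ so that $\vartheta=\theta/\Theta\in[2,4]$, and put $y=\Theta(x-c)$ and $\beta=\epsilon\Theta$. Then $u=\vartheta y$ and $\epsilon\le\beta\le1$.

**Step 2: a positive partition of unity.** We start from the standard identity
$$\int_0^\infty e^{-\lambda s}\gamma_s(y)\,ds=\frac{e^{-\sqrt{2\lambda}|y|}}{\sqrt{2\lambda}}.$$
Since $\gamma_s(y-s)=e^{y-s/2}\gamma_s(y)$, its value and derivative at $\lambda=1/2$ give
$$\int_0^\infty\gamma_s(y-s)\,ds=e^{y-|y|},\qquad\int_0^\infty s\gamma_s(y-s)\,ds=(1+|y|)e^{y-|y|}\le1+y_+.$$
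Convolving the first formula with $\gamma_1(\cdot-1)$ yields
$$1=\int_{-\infty}^1\big(1-e^{2(a-1)}\big)\gamma_1(y-a)\,da+\int_1^\infty\gamma_s(y-s)\,ds.$$
Write the right side as $\int\gamma_s(y-a)\,\xi(da,ds)$, where $\xi$ is a positive measure on $\{a\le1,s=1\}\cup\{a=s\ge1\}$. For every real $y$, the measure $\pi_y=\gamma_s(y-a)\xi$ is a probability measure, and
$$\pi_y[s]\le2+y_+.\tag{6}$$
If $y\le\Theta$, then $y\le s/2$ for $s>S$. Hence
$$\pi_y(s>S)\le\int_S^\infty e^{-s/8}\,ds\le8\epsilon.\tag{7}$$

**Step 3: passing to a lattice.** Fix $s\in[w,2w)$ and $a$, and put $a'=a+\vartheta s$. Then
$$e^{\vartheta y}\gamma_s(y-a)=e^{\vartheta a+\vartheta^2s/2}\gamma_s(y-a').\tag{8}$$
Let $\Lambda=\Delta\mathbb Z-\Theta c$. The product formula for Gaussian densities gives
$$\Delta\sum_{t\in\Lambda}\gamma_{s-w/2}(t-a')\gamma_{w/2}(y-t)=\gamma_s(y-a')\,T,\qquad T=\Delta\sum_{t\in\Lambda}\gamma_\tau(t-b).\tag{9}$$
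Here $\tau=\frac w2(s-\frac w2)/s\in[w/4,3w/8]$, and $b$ depends on $y,a,s$. We claim that, for every $b$,
$$e^{-z}\le T\le1+z.\tag{10}$$

If $z\le1$, then $\zeta^4=z$. Poisson summation gives
$$|T-1|\le2\sum_{j\ge1}e^{-\pi^2j^2/(2\zeta)}\le3e^{-4/\zeta}\le\zeta^4/2,$$
which implies (10).

If $z>1$, then $\Delta^2=wz$. Unimodality gives $T\le1+\Delta\gamma_\tau(0)\le1+z$. The lattice point nearest to $b$ gives $T\ge\sqrt{4z/(3\pi)}\,e^{-z/2}\ge e^{-z}$.

Define, for all real $y$,
$$F_w(y)=e^{\vartheta y}\int_{\{w\le s<2w\}}T\,d\pi_y.$$
By (8) and (9), $F_w$ is a series in the functions $\gamma_{w/2}(y-t)$, $t\in\Lambda$, with nonnegative coefficients independent of $y$. Also,
$$F_w(y)\le(1+w)\min\{e^{\vartheta y},e^{24w}\}.\tag{11}$$
The first bound follows from (10) and $z\le w$. The second also uses (8), $\gamma_s\le1$, and $\int_{\{w\le s<2w\}}e^{\vartheta a+8s}\,d\xi\le e^{24w}$.

**Step 4: periodization.** Set
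$$v(x)=\sum_{w\le S}\ \sum_{l\in\mathbb Z}e^{lp}F_w(y-lp),$$
where $p$ depends on $w$ as in Step 1. Use the first bound in (11) for $l>0$, recalling that $\vartheta\ge2$, and the second for $l<0$. Since $p\ge26w+L$, the terms with $l\ne0$ sum to at most
$$\sum_w2(1+w)e^{-p}(e^u+e^{24w})\le C\epsilon(1+e^u).$$
In particular, the series converges. Its terms are nonnegative and can be regrouped into multiples of (5), so $v\in V$.

On the range $w\le s<2w$ we have $z\le\beta s$. By (6) and (10),
$$v\le e^u\big(1+\beta(2+y_+)\big)+C\epsilon(1+e^u).$$
For the lower bound, keep only $l=0$. By (6), (7) and Jensen's inequality conditional on $s\le S$,
$$v\ge e^u\int_{\{s\le S\}}e^{-\beta s}\,d\pi_y\ge(1-8\epsilon)\,e^{u-2\beta(2+y_+)}.$$
Since $\epsilon\le\beta\le\epsilon\theta$ and $y_+\le u_+$, these two bounds prove (2). ∎

### A.3 Proof of Theorem 1

**Upper bound.** Let $g$ be a basis of the space in Lemma 1, and suppose $\mu'[g]=\mu[g]$.

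Let $\mu_\theta$ be the probability measure proportional to $e^{\theta x}\mu$. The function $\theta\mapsto KL(\mu_\theta\|\mu)$ is continuous and vanishes at $0$. If it reaches $r$ on $(0,1/(2K\epsilon)]$, choose such a $\theta$. Otherwise choose $\theta=1/(2K\epsilon)$.

Put $c=\theta^{-1}\log\mu[e^{\theta x}]\in[0,1]$ and $u=\theta(x-c)$. Then
$$\mu[e^u]=1,\qquad\mu[ue^u]=KL(\mu_\theta\|\mu)\le r,\qquad\mu_\theta[x]=c+KL(\mu_\theta\|\mu)/\theta.$$
In both cases,
$$c+r/\theta\le U_r(\mu)+2K\epsilon r.\tag{12}$$

Take $v$ from Lemma 1 and put $\eta=K\epsilon\theta\le1/2$. Since $\mu[u_+e^u]\le r+1/e$, we have
$$\mu'[v]=\mu[v]\le1+\eta(r+3).$$
Let $KL(\nu\|\mu')\le r$. The Donsker–Varadhan inequality and (2) give
$$\nu[u]-\eta(1+\nu[u_+])\le r+\log\mu'[v]\le r+\eta(r+3).$$
By (2) we also have $e^{u_+/2}\le1+2v$. A second application of the Donsker–Varadhan inequality gives $\nu[u_+]\le2r+2\log(r+6)$.

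Hence $\nu[u]\le r+C\eta(1+r)$. Dividing by $\theta$ and using (12), we obtain
$$\nu[x]\le U_r(\mu)+C\epsilon(1+r).$$
Take $\epsilon$ to be a sufficiently large constant multiple of $k^{-4}$.

**Lower bound.** We use the following lemma.

**Lemma 3.** Let $\nu\ne0$ be a finite signed measure on $[0,1]$ with $\nu[1]=0$ and $\nu[g]=0$. Suppose that $|\nu[e^{\theta x}]|\ge\frac14|\nu|[e^{\theta x}]$ for some $\theta\ge\theta_*(r)$. Then $\operatorname{slack}_r(g)\ge r/(24\theta^2)$.

*Proof.* Put $w=\frac12e^{-2r-2}$, $A=\log(4/w)$ and $\theta_*=\max\{A,r/w\}$. Rescale $\nu$ so that $|\nu|[e^{\theta x}]=r/\theta$ and $\nu[e^{\theta x}]\ge r/(4\theta)$. Then $m:=\nu_+[1]=\nu_-[1]\le w$.

For $a\in[0,A]$, define
$$\mu_\pm=(1-m)\big((1-w)\delta_0+w\delta_{a/\theta}\big)+\nu_\pm,\qquad Z_\pm=\mu_\pm[e^{\theta x}].$$
These probability measures have the same $g$-moments, and $1\le Z_\pm\le6$. Let $Q=e^{\theta x}\mu_+/Z_+$.

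At $a=0$,
$$KL(Q\|\mu_+)=\theta Q[x]-\log Z_+\le\theta\,\nu_+[e^{\theta x}]\le r.$$
At $a=A$ we have $Z_+\ge2$. Thus $Q(x>0)\ge1/2$, whereas $\mu_+(x>0)\le2w$. Data processing gives
$$KL(Q\|\mu_+)\ge\tfrac12\log\tfrac1{2w}-\log2>r.$$

By continuity, some $a$ has $KL(Q\|\mu_+)=r$. For this $a$, we have $U_r(\mu_+)\ge Q[x]=(r+\log Z_+)/\theta$. The Donsker–Varadhan inequality gives $U_r(\mu_-)\le(r+\log Z_-)/\theta$. The difference is at least $(Z_+-Z_-)/(\theta Z_+)\ge r/(24\theta^2)$. ∎

Given any $g$, let $n=k+2$. Choose a nonzero $\nu=\sum_{j=1}^nv_j\delta_{j/n}$ that annihilates $1$ and $g$. Let $i$ maximize $|v_i|e^{2i^2}$, and put $\theta=4ni\in[4n,4n^2]$. For every $j$,
$$|v_j|e^{\theta j/n}\le|v_i|e^{\theta i/n}e^{-2(i-j)^2}.$$
Since $\sum_{l\ne0}e^{-2l^2}<1/3$, we get $|\nu[e^{\theta x}]|\ge\frac12|\nu|[e^{\theta x}]$. For large $k$, Lemma 3 gives $\operatorname{slack}_r(g)\ge r/(384(k+2)^4)$. ∎

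### A.4 Proof of Proposition 1

Put $n=k+1$, $\ell=\log(2n)>1$ and $\Theta=Cn\ell^2$. For a large absolute constant $C$,
$$\frac1\Theta\int_\Theta^{2\Theta}\sum_{j=0}^k\min\Big\{1,\frac1{|\theta_j-\theta|}\Big\}\,d\theta\le\frac{2n(1+\log\Theta)}\Theta<\frac1\ell.$$
Hence some $\theta\in[\Theta,2\Theta]$ satisfies $\sum_j\ell/|\theta_j-\theta|<1$.

Let $\tilde\nu$ be the convolution of the $n$ measures $\delta_0-\frac1{2n}\delta_{\ell/(\theta_j-\theta)}$. Its support has diameter less than one, so we may translate it into $[0,1]$. Set $\nu=e^{-\theta x}\tilde\nu$.

The function $\lambda\mapsto\nu[e^{\lambda x}]$ is a product whose $j$-th factor vanishes at $\theta_j$. It thus vanishes at $\theta_0,\dots,\theta_k$ with multiplicity, so $\nu$ annihilates $1$ and $g$. Moreover,
$$\nu[e^{\theta x}]=\big(1-\tfrac1{2n}\big)^n\ge\tfrac12,\qquad|\nu|[e^{\theta x}]\le\big(1+\tfrac1{2n}\big)^n\le2.$$
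Lemma 3 completes the proof. ∎

### A.5 Proof of Lemma 2

We first recall the construction of [14]. If $N\le b^3$, there is an $N\times N$ matrix $E$ with
$$\operatorname{rank}E\le4b,\qquad|E_{ij}-\delta_{ij}|\le5/\sqrt b.\tag{13}$$
To obtain it, take a prime $p\in[\sqrt b,2\sqrt b]$ and $N$ distinct polynomials over $\mathbb F_p$ of degree at most five. Let $E_{ij}$ be the fraction of points at which polynomials $i$ and $j$ agree. This is a Gram matrix of vectors in $\mathbb R^{p^2}$, and distinct polynomials agree at no more than five points.

For $N$ a power of two, let $H_{N,j}$ be the tent function of height one on the cell $[j/N,(j+1)/N]$. Successive linear interpolation gives
$$(x-t)_+=(1-t)x-\sum_{N<n}c_NH_{N,i_N}(x),\qquad0\le c_N\le1/N,\tag{14}$$
where cell $i_N$ contains $t$.

Put $x$ in $V$. At level $N$, identify a vector $v\in\mathbb R^N$ with $\sum_jv_jH_{N,j}$. Write $i=i_N$ and $z=N/(\kappa k)$. We approximate the unit vector $e_i$ in one of three ways.

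**Levels with $z\le1$.** Let $b=\lceil k\sqrt z\rceil$. If $N\le b$, put all $N$ tents in $V$, so there is no error.

Otherwise $N>k/\kappa$, and hence $\kappa/N\le1$. Since $b^2\ge kN/\kappa\ge N$, the matrix (13) is available. Define
$$M=e^{\kappa b/N}\ge e^{1/\sqrt z},\qquad\tilde E_{j'j}=e^{2\kappa(j-j')/N}E_{j'j}.$$
Put in $V$ the rows of $E$, the rows of $\tilde E$, and the vectors $\sum_lM^le_{j+lb}$. Here and below, $l$ ranges over the integers for which the index is valid. These vectors span at most $4b+4b+b$ dimensions.

Approximate $e_i$ by
$$\sum_lM^le_{i+lb}-\sum_{l<0}M^lE_{i+lb,\cdot}-\sum_{l>0}M^l\tilde E_{i+lb,\cdot}.$$
By (13), the error in coordinate $j$ is at most
$$\frac5{\sqrt b}\Big(\sum_{l<0}M^l+e^{2\kappa(j-i)/N}\sum_{l>0}M^{-l}\Big)\le\frac{5\,(1+e^{2\kappa(j-i)/N})}{\sqrt b\,(M-1)}.$$
For $x$ in cell $j$, we have $(j-i)/N\le x-t+1/N$. The error contributed to (14) is therefore at most
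$$\frac{C\,z^{-5/4}e^{-1/\sqrt z}}{\kappa k^{3/2}}\big(1+e^{2\kappa(x-t)}\big)\le\frac{C_Az^A}{\kappa k^{3/2}}\big(1+e^{2\kappa(x-t)}\big).$$

**Levels with $1<z\le\sqrt k$.** Let $b=\lceil k/\sqrt z\rceil\ge k^{3/4}$, so that $N\le\kappa k^{3/2}\le b^3$. Put the rows of $E$ in $V$ and replace $e_i$ by row $i$. The error in (14) is at most $5z^{-3/4}/(\kappa k^{3/2})$.

**Levels with $z>\sqrt k$.** Discard these terms. Their total is at most $2/(\kappa k^{3/2})$.

The values of $b$ sum to $O(k)$. Summing the errors over the powers of two $N\le n-1$ proves the lemma. ∎

### A.6 Proof of Theorem 2

Put $q=\alpha/(\alpha-1)$. Constants may depend on $f$ and $r$. By the growth assumption, every $\sigma\in\mathcal S_r$ satisfies
$$\|\sigma\|_\alpha\le C,\qquad\sigma(s)\le Cs^{-1/\alpha}.\tag{15}$$

**Upper bound.** Add $e^{2\kappa x}$ to the space in Lemma 2, and suppose that $\mu$ and $\mu'$ agree on the resulting space.

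Fix $s\in(0,1]$ and a power of two $n$. Take a minimizer in (4) for $\mu$ as described there, and round it up to $t\in n^{-1}\mathbb Z$. This raises the objective by at most $s/n$. Since $\mu(x>t)\le s$,
$$\mu'[e^{2\kappa(x-t)}]=\mu[e^{2\kappa(x-t)}]\le1+e^{2\kappa}s.$$
Using the same $t$ in (4) for $\mu'$ and applying Lemma 2, we obtain
$$G_{\mu'}(s)-G_\mu(s)\le\frac sn+\frac{C_A}{\kappa k^{3/2}}\min\Big\{1,\frac{n-1}{\kappa k}\Big\}^A(1+e^{2\kappa}s).\tag{16}$$

Choose $\kappa=(\log k)/(4\alpha)$, so that $R:=e^{2\kappa}=k^{1/(2\alpha)}$. Fix $a\in(1/\alpha,1)$ and set $A=1/(1-a)$.

If $s\sqrt k\ge1$, let $n\to\infty$ in (16). Otherwise, let $n\ge1$ be the least power of two with $n\ge\kappa k(s\sqrt k)^{1-a}$. Then $n-1\le2\kappa k(s\sqrt k)^{1-a}$. In both cases,
$$G_{\mu'}(s)-G_\mu(s)\le\frac C{\kappa k^{3/2}}\Big(\min\{1,s\sqrt k\}^a+Rs\Big).\tag{17}$$

Every $\sigma\in\mathcal S_r$ has the form $\sigma(s)=\lambda([s,1])$ almost everywhere, for a positive measure $\lambda$ on $(0,1]$. Fubini's theorem gives $\int\sigma x_\mu=\lambda[G_\mu]$ and $\lambda[s]=1$. By (15),
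$$\lambda\big[\min\{1,s\sqrt k\}^a\big]=ak^{a/2}\int_0^{k^{-1/2}}s^{a-1}\sigma(s)\,ds\le CR.$$
Integrating (17) against $\lambda$ and using (3) gives $U_r(\mu')-U_r(\mu)\le CR/(\kappa k^{3/2})$, as required.

**Lower bound.** The next lemma finds a vector that is nearly a short combination of its predecessors.

**Lemma 4.** Let $u_1,\dots,u_n\in\mathbb R^d$ be nonzero, $0<\tau<1$ and $n\ge d\log(2/\tau)$. For some $i$,
$$u_i=\sum_{j<i}a_ju_j+\sum_{j=1}^nb_ju_j,\qquad\|a\|_1\le3\sqrt d,\quad\|b\|_1\le3\sqrt{n\tau}.$$

*Proof.* Work in the span of the $u_j$. Put $\rho=e^{-1/d}$ and $W=\sum_ju_ju_j^\top$. Define
$$\Sigma_0=\tau W,\qquad\Sigma_i=\rho(\Sigma_{i-1}+u_iu_i^\top),\qquad\ell_i=u_i^\top\Sigma_{i-1}^{-1}u_i.$$
Then $\det\Sigma_i\ge e^{-1}(1+\ell_i)\det\Sigma_{i-1}$ and $\Sigma_n\preceq2W$. If every $\ell_i$ exceeded $9$, we would have $e^n<\det\Sigma_n/\det\Sigma_0\le(2/\tau)^d$, a contradiction.

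Choose $i$ with $\ell_i\le9$, and set
$$y=\Sigma_{i-1}^{-1}u_i,\qquad a_j=\rho^{i-j}\langle u_j,y\rangle,\qquad b_j=\rho^{i-1}\tau\langle u_j,y\rangle.$$
The claimed identity is $u_i=\Sigma_{i-1}y$. The norm bounds follow from the Cauchy–Schwarz inequality, using $y^\top\Sigma_{i-1}y\le9$ and $\sum_{l\ge1}\rho^l\le d$. ∎

Apply the lemma with
$$d=k+1,\qquad\tau=k^{-6q-2},\qquad n=\lceil d\log(2/\tau)\rceil\asymp k\log k,\qquad u_j=(1,g(j/n)).$$
For large $k$, we have $\|b\|_1\le3k^{-3q}\le1/2$. The measure
$$\nu=\delta_{i/n}-\sum_{j<i}a_j\delta_{j/n}-\sum_jb_j\delta_{j/n}$$
annihilates $1$ and $g$. With $c=(i-1)/n$ and $m=\nu_+[1]=\nu_-[1]$,
$$\nu_+(\{i/n\})\ge\tfrac12,\qquad\nu_-(x>c)\le3k^{-3q},\qquad\tfrac12\le m\le C\sqrt k.$$

For a constant $t\in(0,1/2]$ chosen below, let $\mu_\pm=(1-t)\delta_c+t\nu_\pm/m$. These probability measures have the same $g$-moments. By (3), (15) and Hölder's inequality,
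$$U_r(\mu_-)\le c+C\mu_-(x>c)^{1/q}\le c+Ck^{-3}.$$

Put $w=t/(2m)\le t$ and $p=tw^{1/q}\le t$. The function $x_{\mu_+}$ equals $i/n$ on some set of measure $w$, and equals $c$ on some set of measure $1-t$. Define a probability density $\sigma$ equal to $tw^{-1/\alpha}$ on the first set, $(1-p)/(1-t)$ on the second, and zero elsewhere. Then
$$\int f(\sigma)\le C(t+t^\alpha)+\max_{[1,1+2t]}|f|+t|f(0)|.$$
Choose $t$, depending only on $f$ and $r$, so that this is at most $r$. By data processing, $U_r(\mu_+)\ge c+p/n$.

Since $w\gtrsim k^{-1/2}$, for large $k$ we conclude that
$$\operatorname{slack}_r(g)\ge\frac pn-Ck^{-3}\gtrsim\frac{k^{-1-1/(2q)}}{\log k}.$$
Finally, $1+1/(2q)=3/2-1/(2\alpha)$. ∎

### A.7 Proof of Proposition 2

Two probability measures at distance at most $r$ share a part of mass $1-r$. It is therefore optimal to move the lowest mass $r$ of $\mu$ to the point $1$, and $U_r(\mu)=r+G_\mu(1-r)$. The upper bound follows from (16) with $\kappa=1$ and $n\to\infty$.

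For the lower bound, put $n=2k$, $x_j=j/(n+1)$ and $D_j=\delta_{x_{j-1}}-2\delta_{x_j}+\delta_{x_{j+1}}$. The space
$$\Big\{v\in\mathbb R^n:\ \sum_jv_jD_j[g]=0\Big\}$$
has dimension at least $n/2$. Its orthogonal projection $\Pi$ thus has $\Pi_{ii}\ge1/2$ for some $i$.

Let $v=\Pi e_i$ and $\nu=\sum_jv_jD_j$. Since $\|v\|_2\le1$,
$$m:=\nu_+[1]=\nu_-[1]\le2\sqrt n,\qquad\nu[(x-x_i)_+]=\frac{v_i}{n+1}\ge\frac1{2(n+1)}.$$
Set $t=\min\{r,1-r\}$ and $\mu_\pm=(1-t)\delta_{x_i}+t\nu_\pm/m$. These measures have the same $g$-moments. At $s=1-r$, the point $x_i$ is a minimizer in (4) for both. Hence
$$U_r(\mu_+)-U_r(\mu_-)\ge\frac t{4\sqrt n\,(n+1)}.\qquad∎$$

### A.8 Proof of Proposition 3

Suppose the event $E=\{S:\mathbb E_{Q_S}[\phi_S]>B_g(r_\delta,\bar g)\}$ has probability $p>\delta$. Let $\bar P=D^m\otimes P$. Let $\bar Q$ draw $S$ from $D^m$ conditioned on $E$, and then draw $h$ from $Q_S$. Then
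$$\frac{d\bar Q}{d\bar P}(S,h)=\frac{\mathbf 1_E(S)}p\,\frac{dQ_S}{dP}(h).$$
In the KL case, $KL(\bar Q\|\bar P)\le r+\log(1/p)\le r_\delta$. In the $\chi^2$ case, $\chi^2(\bar Q\|\bar P)\le(r+1)/p-1\le r_\delta$.

Definition 1 now gives $\mathbb E_{\bar Q}[\phi_S]\le B_g(r_\delta,\bar g)$. This contradicts the definition of $E$. ∎

### A.9 Proof of Proposition 4

Let $\hat\mu$ be the empirical law of the $\phi(X_i)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], with probability at least $1-\delta$,
$$\sup_t|\hat\mu(x>t)-\mu(x>t)|\le\eta_n.$$

For $\sigma\in\mathcal S_r$, put $\Phi(p)=\int_0^p\sigma$. Then $\int\sigma x_\mu=\int_0^1\Phi(\mu(x>t))\,dt$. Since $\sigma$ is nonincreasing,
$$|\Phi(p)-\Phi(p')|\le\Phi(|p-p'|)\le\omega_r(|p-p'|).$$
By (3), on the event above, $|U_r(\hat\mu)-U_r(\mu)|\le\omega_r(\eta_n)$ for all $r$.

Combining this with $U_r(\hat\mu)\le B_g(r,\hat g)\le U_r(\hat\mu)+\operatorname{slack}_r(g)$ proves both inequalities. ∎
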